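# The Price of Principal Components in Mixed Frequency Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

In mobile health, sensors record far more often than treatments are chosen, and their record is compressed before it reaches the policy. We determine how much value this compression costs when the sensor reads one coordinate of a hidden elliptic diffusion. The answer depends on a depth $k$, the number of times quadratic covariation must be iterated to locate the decision boundary. The best $\kappa$ linear summaries have regret of exact order $\kappa^{-1/(2^k-1)}$. The first $\kappa$ principal components are polynomially worse. Their regret is $\kappa^{-2^{-k}+o(1)}$, which is the unexplained share of variance raised to the power $2^{-k}+o(1)$. The lower bounds hold for each individual system and every learning algorithm, even with a noiseless continuous record. For generic systems in dimension $d$, both exponents are of order $1/\log d$.

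## 1 Introduction

A dynamic treatment regime (DTR) turns a patient's evolving record into a sequence of treatments. In mobile health, much of that record comes from high frequency sensors. Gao, Shi and Song (2023) apply principal component analysis (PCA) to each window of readings and run deep Q-learning on the first $\kappa$ scores. They bound the truncation error by a Lipschitz constant times the discarded variance. They recommend $\kappa\asymp\log n$ for $n$ observations, or in practice enough components to explain 95% of the variance. This leaves two questions. How much value is actually lost by keeping $\kappa$ components? Can another compression, such as a learned bottleneck layer, lose less?

In the DTR literature, functional covariates have been handled by regression and PCA (McKeague and Qian, 2014; Laber and Staicu, 2018). Minimax theory for nonlinear functionals assumes Lipschitz dependence on the input curve (Adcock, Maier and Parhi, 2025; Liu, 2026), which makes discarded variance harmless by hypothesis. Components of small variance can matter even in linear regression (Jolliffe, 1982). We therefore start from the dynamics behind the sensor and derive the loss.

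In the filtering literature, van Handel (2009) characterizes when a hidden state is recoverable as noise vanishes. Picard (1993) and Crisan, Kouritzin and Xiong (2009) extract state information from the quadratic variation of the observation. Covariations are iterated by Barucci et al. (2003), and Vetter (2015) estimates the volatility of volatility. These works use the whole record. We know of no matching bounds for linear compressions of it.

We make three contributions. First, for a problem of depth $k$ with $m$ readings per decision, we prove the following rates.

| Input to the policy | Smallest regret |
|---|---|
| first $\kappa$ principal components ($m=\infty$) | $\kappa^{-2^{-k}+o(1)}$ |
| best $\kappa$ linear summaries | $\asymp\kappa^{-1/(2^k-1)}+m^{-2^{-k}}$ |
| a fixed number of suitable polynomial summaries | $\asymp m^{-2^{-k}}$ |

Second, we bound the depth of a generic problem above and below by $\log_2\log_2 d+O(1)$. Third, we construct a coupling that moves the hidden state while preserving any prescribed family of exact linear functionals of the sensor path, at a cost proportional to their number. This is the main tool for the lower bounds.

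Section 2 gives the model and Section 3 the policy attaining the upper bounds. Section 4 states the theorems, Section 5 illustrates them, and Section 6 discusses their limits. Proofs are in the Appendix.

## 2 Preliminary

### 2.1 Data and Notations

The hidden state $\xi_u$ lies in $\mathbb R\times\mathbb T^{d-1}$, where $d\ge2$ and $\mathbb T=\mathbb R/\mathbb Z$. A treatment $A_t\in\{0,1\}$ is held during $[t,t+1)$, and
$$d\xi_u=b_{A_t}(\xi_u)\,du+\Sigma^{1/2}(\xi_u)\,dW_u .$$
The coefficients belong to $C_b^\infty$, the space of bounded functions with bounded derivatives of all orders, and $\Sigma$ is uniformly positive definite.

The sensor reads $h(x)=x_1$. At decision time $t=1,2,\dots$ the high frequency covariate is
$$Z_t(u)=h(\xi_{t-1+u}),\qquad u\in\{0,1/m,\dots,1\}.$$
When $m=\infty$, all $u\in[0,1]$ are recorded. The low frequency covariate $X_t$ is a bounded function of $\xi_t$ plus independent standard normal noise. The reward $Y_t$ is drawn afresh given $(\xi_t,A_t)$, with mean $r(\xi_t,A_t)$, where $r(\cdot,a)\in C_b^\infty$. The law of $(\xi_0,A_0)$ is fixed, and $h(\xi_0)$ has positive variance and finite moments of all orders.

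For $m=\infty$, let $G$ be the covariance operator of $Z_1$ on $L^2[0,1]$. If $(\xi_0,A_0)$ follows the stationary law of a study, this is the covariance used by Gao, Shi and Song. Write $\lambda_1\ge\lambda_2\ge\cdots$ for its eigenvalues and $U_j$ for its eigenfunctions. The unexplained share of variance is
$$\varrho_\kappa=\sum_{j>\kappa}\lambda_j\Big/\sum_j\lambda_j .$$

Constants $c,C>0$ depend on the model and on fixed exponents, but never on $\kappa$ or $m$. The norm $\|\cdot\|$ is the $L^2$ norm in time.

### 2.2 Assumptions, Policies and Value Functions

Let $Q^*$ and $V^*$ be the optimal value functions, with discount $\gamma\in[0,1)$, when $\xi_t$ is observed. The treatment contrast is $\tau=Q^*(\cdot,1)-Q^*(\cdot,0)$. Telescoping the Bellman equation gives, for every policy,
$$\operatorname{Reg}(\pi):=EV^*(\xi_1)-E\sum_{t\ge1}\gamma^{t-1}Y_t=\sum_{t\ge1}\gamma^{t-1}\ell_t,\tag{1}$$
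where $\ell_t=E[\tau_+(\xi_t)1\{A_t=0\}+\tau_-(\xi_t)1\{A_t=1\}]$.

We impose the following margin condition throughout (compare Qian and Murphy, 2011).

**Assumption 2.1.** The boundary $\mathcal B=\{\tau=0\}$ is nonempty, $d\tau\ne0$ on $\mathcal B$, and $\liminf_{|x_1|\to\infty}|\tau(x)|>0$.

A *linear summary* is $\int Z_t\,d\mu$ for a finite signed measure $\mu$ on the recording times. Let $R^{LIN}(\kappa,m)$ be the infimum of (1) over policies that see the current window only through $\kappa$ linear summaries. Both the summaries and the decision rule may depend on the true model, on independent training data, on $X_t$, and on the complete earlier record. For $m=\infty$, define $R^{PCA}(\kappa)$ in the same way with the summaries fixed to $\langle U_j,Z_t\rangle$, $j\le\kappa$.

### 2.3 Iterated Covariations

The covariation of $f(\xi_u)$ and $g(\xi_u)$ accrues at rate
$$\Gamma(f,g)=\nabla f^\top\Sigma\nabla g .$$
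To index its iterates, define sets of words by
$$\mathcal W_0=\{\bullet\},\qquad \mathcal W_{k+1}=\{\bullet\}\cup\{[w,w']:w,w'\in\mathcal W_k\},$$
with brackets unordered. Put $f_\bullet=h$, $f_{[w,w']}=\Gamma(f_w,f_{w'})$ and $\Phi_k=(f_w)_{w\in\mathcal W_k}$. The sizes $n_k=|\mathcal W_k|$ satisfy $n_{k+1}=1+\binom{n_k+1}2$, so they are $1,2,4,11,67,2279,\dots$.

## 3 Iterated Covariation Policy

We estimate $\Phi_j(\xi_t)$ on nested blocks laid backward from time $t$. The lag-one products below are the noise correction of Zhou (1996). Here they cancel the estimation error of the previous level.

**Algorithm 1 (Iterated covariations).**

*Input:* a level $j$, a base length $\Delta_0$, and one number for each block of that length (its last reading, or a weighted average over it).

For $l=0,\dots,j-1$:

1. Set $L=\lceil\Delta_l^{-1/2}\rceil$ and $\Delta_{l+1}=L\Delta_l$.
2. In each block of length $\Delta_{l+1}$, take the statistics $\hat F_1,\dots,\hat F_L$ of its sub-blocks. With $R_i=\hat F_{i+1}-\hat F_i$, compute
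$$\hat\Gamma=\Delta_{l+1}^{-1}\sum_{|i-i'|\le1}R_iR_{i'}^\top .$$
3. The block's statistic has entry $\hat\Gamma_{ww'}$ at $[w,w']$ and entry $\hat F_{1,\bullet}$ at $\bullet$.

*Return* the statistic $\hat\Phi_j[\Delta_0]$ of the last block of length $\Delta_j$.

The algorithm does not use the model. By induction, $\Delta_0^{2^{-j}}\le\Delta_j\le4\Delta_0^{2^{-j}}$.

Suppose $\Phi_K$ is injective. Compute an estimate $\hat\Phi=\hat\Phi_k[\Delta_0]$ and a rough pilot $\tilde\Phi=\hat\Phi_K[\Delta_1]$, and set
$$\hat\xi\in\arg\min\big\{|\hat\Phi-\Phi_k(x)|:\ |\tilde\Phi-\Phi_K(x)|\le\Delta_{K+1}^{1/4}\big\},\qquad A_t=1\{\tau(\hat\xi)>0\}.\tag{2}$$
If no point is feasible, set $A_t=0$.

## 4 Asymptotic Properties

**Definition 4.1.** Let $k\ge1$.

- The problem has *depth at most $k$* if some $\Phi_K$ is injective and each point of $\mathcal B$ has a neighborhood on which $|\tau(x)-\tau(x')|\le C|\Phi_k(x)-\Phi_k(x')|$.
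- It has *depth at least $k$* if there is $x^0\in\mathcal B$ near which $d\Phi_0,\dots,d\Phi_{k-1}$ have constant ranks, and $d\tau(x^0)\notin\operatorname{span}\{df_w(x^0):w\in\mathcal W_{k-1}\}$.

It has *depth $k$* if both hold.

If some $\Phi_K$ is injective and $m=\infty$, then $Z_t$ determines $\xi_t$ (let $\Delta_0\to0$ in Lemma B.1). The window is then a Markov state, as Gao, Shi and Song assume, and all regret is due to compression.

**Theorem 4.2 (Linear summaries).** *If the problem has depth $k$, then for all $\kappa\ge1$ and $1\le m\le\infty$,*
$$R^{LIN}(\kappa,m)\asymp\kappa^{-1/(2^k-1)}+m^{-2^{-k}}.$$
*Policy (2), applied to at most $\kappa$ individual readings, attains this rate.*

**Theorem 4.3 (Principal components).** *We have $\varrho_\kappa\asymp1/\kappa$. If the problem has depth $k$, then as $\kappa\to\infty$,*
$$R^{PCA}(\kappa)=\kappa^{-2^{-k}+o(1)}=\varrho_\kappa^{\,2^{-k}+o(1)}.$$

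In both theorems the lower bound needs only depth at least $k$, and the upper bound only depth at most $k$.

To reach regret $\varepsilon$, PCA needs $\varepsilon^{-2^k+o(1)}$ components, while the best linear compression needs order $\varepsilon^{1-2^k}$. The useful information lies in the last fraction $\varepsilon$ of the window, and PCA spreads its resolution over all of it.

Policy (2) itself uses only $n_k+n_K$ polynomials in the readings. With $\Delta_0=1/m$ it attains $m^{-2^{-k}}$, the best rate even for the full record. A linear compression needs order $m^{1-2^{-k}}$ summaries to match this.

It remains to find which depths are typical. Let $k_d=\min\{k:n_k\ge d\}$. Let $K_d=k_d+3$ for $d\ge21$, and $K_d=2d$ otherwise. We use the $C_b^\infty$ topology and consider rewards satisfying Assumption 2.1.

**Theorem 4.4 (Generic depth).** *We have $2\log_2d\le2^{k_d}\le8\log_2d$. For arbitrary drifts:*

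1. *For every $\Sigma$, an open dense set of rewards has depth at least $k_d$.*
2. *For $\Sigma$ in a residual set, $\Phi_{K_d}$ is an injective immersion. Hence every reward has depth at most $K_d$.*
3. *For $\Sigma$ in a residual set, a nonempty open set of rewards has depth $k_d$.*

In particular every depth occurs. For $d\ge21$ and generic $\Sigma$ and $r$,
$$\varrho_\kappa^{\,1/(2\log_2d)+o(1)}\ \le\ R^{PCA}(\kappa)\ \le\ \varrho_\kappa^{\,1/(64\log_2d)-o(1)} .$$
Part 2 is an analogue of the embedding theorems of Takens (1981) and Aeyels (1981). They use order $d$ delays or derivatives, whereas order $\log\log d$ rounds of covariation suffice.

## 5 Examples and Guidelines

### 5.1 A Threshold That Depends on Variability

Take $d=2$, $\Sigma=\operatorname{diag}(2+\cos2\pi x_2,\ 2+\sin2\pi x_2)$ and $\tau=\tanh(x_1-\cos2\pi x_2)$. Every contrast in $C_b^\infty$ arises from some reward (Appendix A). Here the optimal rule treats when the reading exceeds a threshold that rises with its variability.

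The contrast is a Lipschitz function of $\Phi_1=(x_1,2+\cos2\pi x_2)$. The map $\Phi_2$ is injective, because it also contains $4\pi^2\sin^2(2\pi x_2)(2+\sin2\pi x_2)$. So the depth is 1. PCA has regret $\kappa^{-1/2+o(1)}$, while $\kappa$ well-placed readings have regret of order $\kappa^{-1}$.

### 5.2 The Number of Components

A feed-forward network whose first hidden layer has width $\kappa$ sees the window through $\kappa$ linear summaries. Theorem 4.2 therefore applies to all four policies compared by Gao, Shi and Song, whatever the later layers and the training size.

Fast eigenvalue decay does not help. Suppose the device reports the smoothed curve $\int_0^1e^{-(u-v)^2}Z_t(v)\,dv$. Expanding $e^{2uv}$ in a power series shows that this map is injective and has rank-$j$ approximations with error $O(2^j/j!)$. The report thus loses no information, and its covariance eigenvalues decay faster than any exponential. Yet its scores are linear summaries of $Z_t$, so their regret is at least $c\kappa^{-1/(2^k-1)}$. With $\kappa\asymp\log n$, this is at least $c/\log n$.

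This does not contradict the theorem of Gao, Shi and Song. It shows that their regularity conditions on functions of the window are essential: they are not supplied by smooth dynamics and fast spectral decay.

## 6 Discussions

We have found the cost of linear compression up to constants, and that of PCA up to a subpolynomial factor. Several matters remain open. For generic rewards the depth is located only between $k_d$ and $K_d$, because the boundary can meet singularities of $\Phi_{k_d}$. Theorem 4.3 concerns population PCA of a continuous record. The upper bounds assume exact readings and a known decision map, so they do not include the error of learning that map. The lower bounds persist under independent additive sensor noise, which acts only as randomization. All results are rates, and we make no claim about constants at the sampling frequencies of current studies.

## Appendix A: Supplementary Definitions

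**Filtration.** Let $\mathcal F_u$ contain the hidden path and all data up to time $u$. Training data and randomization belong to $\mathcal F_0$. Write $E_u=E[\,\cdot\mid\mathcal F_u]$.

**Parabolic estimates** (Friedman, 1964; Aronson, 1967). For either action, the semigroup $P_s$ is bounded on $C_b^\infty$ uniformly in $s\le1$, and $P_1$ maps bounded functions continuously into $C_b^\infty$. For $s\in[1/2,1]$, the transition density is bounded above, and is bounded away from zero on compact sets.

It follows that $r\mapsto Q^*$ is a homeomorphism of $(C_b^\infty)^2$, with inverse $Q\mapsto Q-\gamma P_1\max_aQ$. With Assumption 2.1, it also follows that
$$P(|\tau(\xi_u)|\le s)\le Cs\qquad\text{for }u\in[t-\tfrac12,t].\tag{3}$$

**Proxies.** An $\mathcal F_{u+\Delta}$-measurable $\hat F$ is a *proxy* for $F$ on $(u,u+\Delta]$ if
$$|E_u\hat F-F(\xi_u)|\le C\Delta,\qquad E_u|\hat F-F(\xi_u)|^p\le C_p\Delta^{p/2}\quad(p\ge2).$$
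If $F$ has bounded first and second derivatives, Itô's formula shows that any deterministic convex average of $F(\xi_s)$ over $s\in[u,u+\Delta]$ is a proxy.

**Forced equations.** Let $T\le1$. Let $b,\sigma$ be bounded and Lipschitz on $\mathbb R^d$, with $\sigma^{-1}$ bounded. Write $e$ for the first unit vector and $y_0$ for the first coordinate of $y$. Given an $\mathcal F_0$-measurable continuous real path $\beta$, let $y^\beta$ solve
$$dy=b(y+\beta e)\,du+\sigma(y+\beta e)\,dW\tag{4}$$
on $[0,T]$ from a fixed point. All integrands $\psi:[0,T]\to\mathbb R^\kappa$ have bounded variation, so $\int\psi\,dy_0$ is a function of the path.

Let $y'$ solve (4) with an extra adapted drift $v$. Let $\zeta$ be $\mathcal F_0$-measurable, $O$ any random vector, $D$ a fixed invertible matrix, and $N$ an independent standard normal vector. Then
$$\begin{aligned}&\operatorname{KL}\Big(\operatorname{law}(y',O+DN)\ \Big|\ \operatorname{law}\big(y^\beta,\zeta+\textstyle\int\psi\,dy_0^\beta+DN\big)\Big)\\&\qquad\le CE\int_0^T|v|^2+\tfrac12E\big|D^{-1}\big(\zeta+\textstyle\int\psi\,dy_0'-O\big)\big|^2 .\end{aligned}\tag{5}$$
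To see this, condition on $\mathcal F_0$ and use the chain rule. Girsanov's theorem bounds the divergence of the paths by $\frac12E\int|\sigma^{-1}v|^2$. Given $y'$, the law of $O+DN$ is a mixture of normal laws, and convexity gives the second term.

## Appendix B: Proof of Theorems

### B.1 Proof of Theorem 4.2

We use two lemmas, proved in B.4 and B.7.

**Lemma B.1.** *If the inputs of Algorithm 1 are proxies for $h$, each level-$j$ statistic is a proxy for $\Phi_j$ on its block. If the inputs are then changed by arbitrary errors that are $O(\Delta_0)$ in every $L^p$, these statistics change by $O(\Delta_j)$ in every $L^p$, with constants polynomial in those of the errors.*

**Lemma B.2.** *Suppose the depth is at least $k$. There are $c>0$ and $T_0\in(0,1/2]$ with the following property. Let $T\le T_0$, and let $\psi$ be $\mathcal F_{1-T}$-measurable with at most $T^{1-2^k}$ components. If $A_1$ is determined by $\mathcal F_{1-T}$ and $\int_{1-T}^1\psi\,dZ_1$, then $\ell_1\ge cT$.*

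*Lower bound.* Given the hidden path, the density of $X_1$ is bounded below on the unit ball. So, at the cost of a constant factor in $\ell_1$, we may freeze $X_1$ at a point of that ball.

Integration by parts gives $\int Z_1\,d\mu=\mu([0,1])Z_1(0)+\int\mu([s,1])\,dZ_1(s)$. Given $\mathcal F_{1-T}$, the action therefore depends on at most $\min(\kappa,mT+1)$ integrals over $[1-T,1]$. Lemma B.2 applies with
$$T=\min\big\{T_0,\ \max\big(\kappa^{-1/(2^k-1)},(2m)^{-2^{-k}}\big)\big\}.$$

*Upper bound.* Let $\Delta_0$ be $(8/\kappa)^{2^k/(2^k-1)}$, rounded up to a multiple of $1/m$ if $m<\infty$. Regret is bounded, so we may assume $\Delta_0$ is small. The estimate $\hat\Phi$ uses $\Delta_k/\Delta_0\le\kappa/2$ readings. The pilot uses at most $\Delta_0^{-1/2}\le\kappa/8$.

By Lemma B.1 and Markov's inequality, $\xi_t$ is feasible in (2) except with probability $O(\Delta_0)$. When it is feasible,
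$$|\Phi_K(\hat\xi)-\Phi_K(\xi_t)|\le2\Delta_{K+1}^{1/4},\qquad|\Phi_k(\hat\xi)-\Phi_k(\xi_t)|\le2|\hat\Phi-\Phi_k(\xi_t)| .$$
Suppose also that the action is wrong. Then a shortest segment from $\hat\xi$ to $\xi_t$ meets the compact set $\mathcal B$. Their first coordinates are close, so both points lie in a fixed compact set. Injectivity of $\Phi_K$ then makes their distance uniformly $o(1)$ as $\Delta_0\to0$. Definition 4.1 now gives
$$|\tau(\xi_t)|\le|\tau(\xi_t)-\tau(\hat\xi)|\le\mathcal E:=C|\hat\Phi-\Phi_k(\xi_t)|.$$
Hence
$$\ell_t\le E\big[\mathcal E\,1\{|\tau(\xi_t)|\le\mathcal E\}\big]+C\Delta_0.\tag{6}$$

Put $u=t-\Delta_k$ and $\mathcal E'=\mathcal E+|\tau(\xi_t)-\tau(\xi_u)|$. By Lemma B.1, $E_u\mathcal E'^3\le C\Delta_k^{3/2}$, so
$$E_u\big[\mathcal E'1\{|\tau(\xi_u)|\le\mathcal E'\}\big]\le C\min\big(\Delta_k^{1/2},\ \Delta_k^{3/2}\tau(\xi_u)^{-2}\big).$$
By (3), the right side has mean $O(\Delta_k)$. Thus $\ell_t\le C\Delta_k\le C\Delta_0^{2^{-k}}$ for every $t$, as required. ∎

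### B.2 Proof of Theorem 4.3

Let $\Pi$ be the projection onto the span of $U_1,\dots,U_\kappa$. For $\phi\in L^2[0,1]$, put $\bar\phi(u)=\int_u^1\phi$, so that
$$\langle\phi,Z_t\rangle=\bar\phi(0)Z_t(0)+\int\bar\phi\,dZ_t.\tag{7}$$
The next two lemmas are proved in B.5 and B.6.

**Lemma B.3.** *We have $\langle\phi,G\phi\rangle\asymp\bar\phi(0)^2+\|\bar\phi\|^2$ and $\lambda_j\asymp j^{-2}$. Moreover, for each $j\ge1$,*
$$\partial^{2j}G^j=(-a)^j+S_j,$$
*where $a(u)=E\Sigma_{11}(\xi_u)$ is smooth and positive, and $S_j$ is an integral operator with bounded kernel.*

**Lemma B.4.** *In (4), let $\psi$ have $\kappa$ orthonormal components. Let $\beta,\beta',\zeta$ be $\mathcal F_0$-measurable, with $\sup_uE|\beta(u)-\beta'(u)|^2\le\rho^2$. For a Borel set $\mathcal A$ and a $T^{-1/2}$-Lipschitz function $\varphi:\mathbb R^d\to[0,1]$, put*
$$J(\beta,\epsilon)=E\big[\varphi(y^\beta(T))\,1_{\mathcal A}\big(\zeta+\textstyle\int\psi\,dy_0^\beta+\epsilon N\big)\big].$$
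*Then for $0<\epsilon\le1$,*
$$|J(\beta,0)-J(\beta',\epsilon)|\le C(\rho+\epsilon)\sqrt{\kappa\log(2/\epsilon)},$$
*where $C$ depends only on $b$ and $\sigma$.*

Lemma B.3 gives $\varrho_\kappa\asymp1/\kappa$. Fix $\eta\in(0,1/4)$, and an integer $j$ large in terms of $\eta$.

*Upper bound.* Rescale a fixed smooth probability density, compactly supported in $(0,1)$, to a density $f$ on a block of length $\Delta\ge\kappa^{\eta-1}$. Put $\tilde f=f/(-a)^j$. The adjoint of the identity in Lemma B.3 gives $f=G^j\partial^{2j}\tilde f-S_j^*\tilde f$. So $\phi=(I-\Pi)f$ satisfies
$$\|\phi\|\le C\lambda_{\kappa+1}^j\Delta^{-2j-1/2}+C\le C .$$
Therefore $\langle\phi,G\phi\rangle\le C\lambda_{\kappa+1}$, and hence $|\bar\phi(0)|+\|\bar\phi\|\le C/\kappa$. Since the drift is bounded, (7) shows that $\langle\phi,Z_t\rangle=O(t/\kappa)$ in every $L^p$, under any policy.

Thus $\langle\Pi f,Z_t\rangle$, which is a function of the scores, differs from the proxy $\langle f,Z_t\rangle$ by $O(t\Delta)$. Run policy (2) on these inputs with $\Delta_0=\kappa^{\eta-1}$. By Lemma B.1, (6) holds and $\mathcal E=O(\Delta_k^{1/2})$ in every $L^p$, with constants polynomial in $t$. Split the expectation in (6) at $\mathcal E=\kappa^\eta\Delta_k^{1/2}$, using (3) below this level and a high moment above it. Summing in (1) gives
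$$R^{PCA}(\kappa)\le C\kappa^{2\eta}\kappa^{-(1-\eta)2^{-k}}.$$

*Lower bound.* Freeze $X_1$ as before and condition on $\mathcal F_0$. By (7), the scores are equivalent to $O=\int_0^1\psi\,dZ_1$, where $\psi$ is an orthonormal basis of $\{\bar\phi:\phi=\Pi\phi\}$. For such $\phi$, Lemma B.3 gives $\|\phi^{(2j)}\|\le C\kappa^{2j}\|\phi\|$ and
$$c\kappa^{-2}\|\phi\|^2\le\bar\phi(0)^2+\|\bar\phi\|^2\le3\|\bar\phi\|\,\|\phi\| .$$
Hence $\|\psi_i^{(2j+1)}\|\le C\kappa^{2j+2}$ for each $i$.

Let $T=\kappa^{-(1+2\eta)2^{-k}}$, and cut $[1-T,1]$ into $\lceil\kappa^{1+\eta}T\rceil$ equal cells. On each cell, replace $\psi_i$ by a Taylor polynomial of degree $2j$. This changes $\psi_i$ by at most $C\kappa^{1-\eta(2j+1)}\le C\kappa^{-4}$ in $L^2$. The resulting vector $\tilde O$ therefore has $E|O-\tilde O|\le C\kappa^{-7/2}$.

Apply Lemma B.4 to $\xi$ on $[0,1]$, lifted to $\mathbb R^d$, with no forcing and with $\varphi$ proportional to $\tau_\pm$. It shows that giving the policy $O+\kappa^{-2}N$ in place of $O$ changes $\ell_1$ by $O(1/\kappa)$. Replacing this by $\tilde O+\kappa^{-2}N$ changes $\ell_1$ by at most $C\kappa^2E|O-\tilde O|=O(1/\kappa)$, by the total variation bound for shifted normal laws.

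Given $N$ and $\mathcal F_{1-T}$, the new rule depends on $(2j+1)\lceil\kappa^{1+\eta}T\rceil$ integrals. For large $\kappa$ this is at most $T^{1-2^k}$. Lemma B.2 gives $R^{PCA}(\kappa)\ge cT-C/\kappa\ge cT/2$. Since $\eta$ is arbitrary, the theorem follows. ∎

### B.3 Proof of Theorem 4.4

For $k\ge1$ we have $n_k^2/2\le n_{k+1}\le n_k^2$. Hence $n_k\le2^{2^{k-1}}$ for $k\ge1$, and $n_k\ge2\cdot2^{2^{k-2}}$ for $k\ge2$. The bounds on $2^{k_d}$ follow.

*Part 1.* By Appendix A, we may perturb $\tau$ in place of $r$. The points near which $d\Phi_0,\dots,d\Phi_{k_d-1}$ have constant ranks form an open dense set. Choose such a point $x^0$ close to $\mathcal B$, and subtract $\tau(x^0)$ from $\tau$. The span in Definition 4.1 has dimension at most $n_{k_d-1}<d$, so a small perturbation vanishing at $x^0$ moves $d\tau(x^0)$ out of it. This proves density. Openness follows from the implicit function theorem.

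*Part 2.* We use two standard facts.

- The $p\times q$ matrices of rank $s$ form a manifold of codimension $(p-s)(q-s)$.
- The jets of a generic map on a $d$-manifold miss a given submanifold of codimension above $d$. Its pairs of jets at distinct points miss one of codimension above $2d$ (Golubitsky and Guillemin, 1973, Theorems II.4.9 and II.4.13).

By Baire's theorem it suffices to fix a compact set $\mathcal K$ and $\eta>0$, and prove density of two open properties: immersion on $\mathcal K$, and separation of points of $\mathcal K$ at distance at least $\eta$.

**Step 1: chains.** Let $c_1=[\bullet,\bullet]$, $c_{j+1}=[\bullet,c_j]$ and $g_j=f_{c_j}$. Then $g_1=\Sigma_{11}$ and $g_{j+1}=\sum_i\Sigma_{1i}\partial_ig_j$. So $g_j$ equals $\Sigma_{11}^{j-1}\partial_1^{j-1}\Sigma_{11}$ plus a polynomial in derivatives of $\Sigma$ that each contain $\partial_1$ at most $j-2$ times.

The map from jets of $\Sigma$ to $(g_j,\partial_2g_j,\dots,\partial_dg_j)_{j\le p}$ is therefore a submersion. Indeed, its Jacobian in the variables $\partial_1^{j-1}\Sigma_{11}$ and $\partial_i\partial_1^{j-1}\Sigma_{11}$, $i\ge2$, is triangular with positive diagonal.

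For $(h,g_1,\dots,g_{2d})$, failure of immersion has codimension $d+2$, and equality at two points has codimension $2d+1$. This settles $d\le20$. Assume now $d\ge21$. The differential of $(h,g_1,g_2,g_3)$ has rank below 3 in codimension $2(d-2)>d$. So generically its rank is at least 3 everywhere.

**Step 2: a local perturbation.** Call a set $F$ of words *admissible* if it consists of two of $c_1,c_2,c_3$ together with words $[w,w']$ having $w,w'\in F$. Call it *free* at $x$ if $dh$ and the $df_w$, $w\in F$, are independent there. If $|F|=s$, there are $\binom s2+2$ *new* words $[w,w']\notin F$ with $w,w'\in F$.

On a small ball where $F$ is free, complete $(h,(f_w)_{w\in F})$ to coordinates by $z\in\mathbb R^{d-1-s}$. Let $e_w$ be the coordinate vector field of $f_w$. Add
$$\sum_{w,w'\in F}\phi_{ww'}e_we_{w'}^\top$$
to $\Sigma$, where $\phi$ is small, symmetric, supported in the ball, and zero unless $[w,w']$ is new. This preserves $\Sigma\nabla h$, and hence every $g_j$. By induction it preserves every $f_w$ with $w\in F$. It adds exactly $\phi_{ww'}$ to each new $f_{[w,w']}$.

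Freeness and the properties sought are open conditions on compact sets. So we may use a finite cover by smaller balls and perturb on one ball at a time.

**Step 3: growth.** Put $s_j=\min(n_j,\lceil d/2\rceil-1)$. We claim that for an open dense set of $\Sigma$, each point of $\mathcal K$ has a free admissible $F\subset\mathcal W_{j+2}$ of size $s_j$. Step 1 gives the case $j=1$.

If $s_{j+1}=s_j$ there is nothing to prove. Otherwise $s_j=n_j$, and we can select $p=s_{j+1}-s_j+1\le\binom{s_j}2+2$ new words. Add $Mz$ to their functions, for a small matrix $M$. Their Jacobian in $z$ is shifted by $M$. Matrices of rank at most $p-2$ have codimension $2(d-s_{j+1})>d$, so for almost every $M$ the rank is at least $p-1$ throughout the ball. At each point we can thus adjoin $p-1$ new words and keep freeness. This proves the claim.

**Step 4: embedding.** At $j=k_d$ we have $s=\lceil d/2\rceil-1\ge10$, so $\binom s2+2\ge2d$. Select $2d$ new words. They lie in $\mathcal W_{k_d+3}$.

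Their Jacobian in $z$ has rank below $d-1-s$ in codimension $d+s+2$. Adding almost any small $Mz$ therefore gives an immersion.

For separation, take two disjoint balls. Add a constant vector to the $2d$ functions on the first, leaving $\Sigma$ unchanged near the second. The pairs $(x,x')$ with $x_1=x_1'$ form a manifold of dimension $2d-1$. So almost every vector separates all these pairs, and $h$ separates the rest.

*Part 3.* Choose $d$ words forming a set $F$ with $\mathcal W_{k_d-1}\subset F\subset\mathcal W_{k_d}$. Label the coordinates near the origin by $F$, with $x_\bullet=x_1$, and set
$$\Sigma_{ww'}(x)=1\{w=w'\}+x_{[w,w']}1\{[w,w']\in F\}.$$
By induction, $df_w=dx_w$ for $w\in F$. So some $d\times d$ minor of $d\Phi_{k_d}(0)$ is a nonzero polynomial in the jet of $\Sigma$, and generically $\Phi_{k_d}$ is an immersion near the origin. With Part 2, any contrast satisfying Assumption 2.1 whose boundary is a small sphere there has depth at most $k_d$. So do its small perturbations. Now apply Part 1. ∎

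### B.4 Proof of Lemma B.1

We argue by induction on the level. Write $F=\Phi_l$, $\Delta=\Delta_l$ and $\Delta'=L\Delta\ge\Delta^{1/2}$. Let the sub-blocks have endpoints $u_0<\dots<u_L$. Below, $O(\cdot)$ refers to every $L^p$ norm given $\mathcal F_{u_0}$. Put
$$\alpha_i=F(\xi_{u_i})-\hat F_i,\qquad\alpha_i'=\hat F_i-F(\xi_{u_{i-1}}),\qquad D_i=\alpha_i+\alpha_i'.$$
Given $\mathcal F_{u_{i-1}}$, each has size $O(\Delta^{1/2})$ and mean $O(\Delta)$. Since $R_i=\alpha_i+\alpha_{i+1}'$, collecting products with equal indices gives
$$\Delta'\hat\Gamma=\sum_{i=1}^L(D_iD_i^\top+V_i)+O(\Delta).$$
Here $V_i$ is a sum of boundedly many products of a variable of index $i$ with one of index $i-1$ or $i-2$. The remainder comes from the two end blocks.

Each summand is $O(\Delta)$. By Itô's formula, its mean given $\mathcal F_{u_{i-1}}$ is $\Delta\,\Gamma(F,F)(\xi_{u_{i-1}})+O(\Delta^{3/2})$. Hence
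$$\hat\Gamma=\frac1L\sum_{i=1}^L\Gamma(F,F)(\xi_{u_{i-1}})+M+O(\Delta'),$$
where $M$ is a sum of martingale differences. Burkholder's inequality gives $M=O(L^{-1/2})=O(\Delta'^{1/2})$. So $\hat\Gamma$ is a proxy for $\Gamma(F,F)$. The entry $\hat F_{1,\bullet}$ remains a proxy for $h$ on the larger block.

Finally, errors $O(\Delta)$ in the $\hat F_i$ change $\hat\Gamma$ by $O(L\Delta^{3/2}/\Delta')=O(\Delta')$, by Hölder's inequality. ∎

### B.5 Proof of Lemma B.3

The upper bound on $\langle\phi,G\phi\rangle$ follows from (7). For the lower bound, condition on $(\xi_0,A_0)$, and let $b^{(1)}$ be the first component of the drift. Apply Itô's formula to $s\mapsto P_{u-s}b^{(1)}(\xi_s)$. It shows that $\int\bar\phi\,dZ_1$ minus its mean equals $\int q_s^\top\Sigma^{1/2}dW_s$, where the first component of $q_s$ is
$$\bar\phi(s)+\int_s^1\partial_1P_{u-s}b^{(1)}(\xi_s)\,\bar\phi(u)\,du .$$
The identity plus a Volterra operator with kernel bounded by $C$ has an inverse of norm at most $e^C$. So $\|q\|\ge c\|\bar\phi\|$ on every path, and ellipticity gives $\langle\phi,G\phi\rangle\ge c\|\bar\phi\|^2$. By (7),
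$$|\bar\phi(0)|\operatorname{sd}(h(\xi_0))\le\langle\phi,G\phi\rangle^{1/2}+C\|\bar\phi\|,$$
which completes the lower bound. Thus $G$ is comparable to the kernel $1+u\wedge v$, a rank-one perturbation of the Brownian covariance. The min-max principle gives $\lambda_j\asymp j^{-2}$.

For $u\le v$ we have $E[Z_1(u)Z_1(v)]=E[(hP_{v-u}h)(\xi_u)]$, with $P_sh=h+\int_0^sP_{s'}b^{(1)}ds'$. By Dynkin's formula, the kernel of $G$ is smooth on each of the closed triangles $\{u\le v\}$ and $\{u\ge v\}$. Also
$$\operatorname{Var}(Z_1(v)-Z_1(u))=a(u)|v-u|+O(|v-u|^2),$$
which fixes the jump of its first derivative across the diagonal. Hence $\partial G$ has a bounded kernel, and $\partial^2G=-a+S_1$ with $S_1$ smooth on both triangles.

Composing $\partial$ with an operator whose kernel is smooth on both triangles gives a smooth multiplier plus another such operator. So for $i\ge0$,
$$\partial^{i+2}G=-a\,\partial^i+\sum_{l<i}a_{il}\,\partial^l+S_i',$$
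with smooth $a_{il}$ and a bounded kernel $S_i'$. Multiply on the right by $G^j$. Induction on $j$ shows that $\partial^iG^j$ has a bounded kernel for $i<2j$, and that $\partial^{2j}G^j-(-a)^j$ does too. ∎

### B.6 Proof of Lemma B.4

We use coupling by change of measure (Arnaudon, Thalmaier and Wang, 2006). The feedback below is the classical linear-quadratic one, that is, Föllmer's drift for a Gaussian target (see Lehec, 2013). Passing from Gaussian approximations to the exact law is in the spirit of Fournier and Printems (2010).

**Lemma B.5.** *For bounded deterministic $\psi$ and an adapted row vector $g$, put*
$$H(u)=I+\int_u^T\psi\psi^\top,\qquad\theta=H^{-1}\psi,\qquad M(u)=\int_0^u\theta\,g\,dW,\qquad v=-\psi^\top M .$$
*Let $d\delta=v\,du+g\,dW$ with $\delta(0)=0$. If $E|g(u)|^2\le\bar g(u)$ with $\bar g$ nondecreasing, then*
$$E\int_0^Tv^2+E\Big|\int_0^T\psi\,d\delta\Big|^2\le\bar g(T)\log\det H(0),\qquad E\delta(u)^2\le\int_0^u\bar g .$$

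*Proof.* By Fubini's theorem $\int\psi v\,du=-\int(H-I)\,dM$, while $\int\psi g\,dW=\int H\,dM$. So $\int\psi\,d\delta=M(T)$. By Itô's isometry, the left side of the first inequality equals $\int\theta^\top H\theta\,E|g|^2du$. That inequality follows from $\theta^\top H\theta=-(\log\det H)'$.

Next, $\delta(u)=\int_0^u\chi g\,dW$ with $\chi(s)=1-\theta(s)^\top\int_s^u\psi$. Take $f$ supported in $[s_0,u]$ and put $F(s)=\int_0^s\theta f$. Then
$$\int\chi f=\int_{s_0}^u(f-\psi^\top F),\qquad(F^\top HF)'=f^2-(f-\psi^\top F)^2 .$$
The second identity gives $\|f-\psi^\top F\|\le\|f\|$. The first then gives $\int_{s_0}^u\chi^2\le u-s_0$ for every $s_0$. Since $\bar g$ is nondecreasing, $\int_0^u\chi^2\bar g\le\int_0^u\bar g$. ∎

We first show that
$$|J(\beta,\epsilon)-J(\beta',2\epsilon)|\le C(\rho+\epsilon)\sqrt{\kappa\log(2/\epsilon)}.\tag{8}$$
Let $B$ be an independent Brownian motion and write $y=y^{\beta'}$. Define $y'$, from the same starting point, by
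$$dy'=\big(b(y+\beta'e)+v_0e\big)du+\sigma(y'+\beta e)\,dW,\qquad\delta=y'-y-\sqrt3\,\epsilon Be .$$
Here $v_0$ is the feedback of Lemma B.5 for $\delta_0$, with integrand $\psi/\epsilon$ and noise $(W,B)$. The joint system for $(y,y',M)$ has Lipschitz coefficients, so it has a square integrable solution.

The diffusion coefficient of $\delta$ has mean square at most $C(E|\delta|^2+\rho^2+\epsilon^2)$. The coordinates of $\delta$ other than $\delta_0$ are martingales. Lemma B.5 and Grönwall's inequality give
$$\sup_uE|\delta(u)|^2\le CT(\rho+\epsilon)^2 .$$

The process $y'$ solves (4) with extra drift $v_0e+b(y+\beta'e)-b(y'+\beta e)$. Apply (5) with $D=\epsilon I$ and
$$O=\zeta+\int\psi\,dy_0+\sqrt3\,\epsilon\int\psi\,dB .$$
By Lemma B.5, the divergence is at most $C(\rho+\epsilon)^2\kappa\log(1+\epsilon^{-2})$. By Pinsker's inequality, $J(\beta,\epsilon)$ is within the right side of (8) of $E[\varphi(y'(T))1_{\mathcal A}(O+\epsilon N)]$. Replacing $y'(T)$ by $y(T)$ costs at most $C(\rho+\epsilon)$ and produces $J(\beta',2\epsilon)$. This proves (8).

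Apply (8) at $\epsilon/2$, and then with $\beta'=\beta$ and $\rho=0$ at $\epsilon/4,\epsilon/8,\dots$. Summing gives the claimed bound with $J(\beta,2^{-i}\epsilon)$ in place of $J(\beta,0)$, uniformly in $i$ and $\mathcal A$. As measures in $\mathcal A$, the $J(\beta,2^{-i}\epsilon)$ converge weakly to $J(\beta,0)$. Total variation is lower semicontinuous under weak convergence, which finishes the proof. ∎

### B.7 Proof of Lemma B.2

**Step 1: a triangular form.** This step adapts the canonical form of deterministic observer theory (Gauthier and Kupka, 2001). Choose coordinates $y=(y_0,y_1,\dots,y_k)$, in blocks, centered at the point $x^0$ of Definition 4.1. Take $y_0=h-h(x^0)$. For $1\le j<k$, let $y_j$ consist of centered components of $\Phi_j$, chosen so that $dy_0,\dots,dy_j$ form a basis for the span of $d\Phi_j(x^0)$. Such a block may be empty. Let $y_k$ complete the coordinates, with last entry $y_*=\tau$.

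By constancy of rank, in a small coordinate cube each $\Phi_j$ with $j<k$ depends only on $y_0,\dots,y_j$. The diffusion matrix $\tilde\Sigma$ in these coordinates consists of the brackets $\Gamma$ of pairs of coordinates. So its leading block indexed by $y_0,\dots,y_j$ depends only on $y_0,\dots,y_{j+1}$. Extend $\tilde\Sigma$ and the drift to $\mathbb R^d$ by clipping each coordinate to the cube. This keeps the structure and gives bounded Lipschitz coefficients.

Choose $\nu>0$ with $\tilde\Sigma\succeq2\nu^2I$. Let $\sigma$ be the lower triangular Cholesky factor of $\tilde\Sigma-\nu^2ee^\top$. Row $i$ of this factor is a smooth function of the leading $i\times i$ block. So the rows $\sigma_j$ of block $j$ satisfy
$$|\sigma_j(y)-\sigma_j(y')|^2\le C\sum_{i\le\min(j+1,k)}|y_i-y_i'|^2.\tag{9}$$
The extended diffusion has the law of $y^\beta+\beta e$, where $\beta=\nu B$ and $B$ is a Brownian motion independent of $W$. We treat the whole path of $B$ as known at time zero.

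Condition on $\mathcal F_{1-T}$ and shift time to $[0,T]$. With probability at least $c\sqrt T$, the starting point lies in the half-size cube and has $|y_*|\le\sqrt T$. From such a point, the original and extended diffusions can be coupled to agree except with probability $O(T)$.

Put $O=\int\psi\,d(y_0^\beta+\beta)$ and $\varphi_\pm(y)=\min\{1,(y_*)_\pm/\sqrt T\}$. It suffices to prove, for small $T$ and every Borel set $\mathcal A$, that
$$E\big[\varphi_+(y^\beta(T))1_{\mathcal A}(O)+\varphi_-(y^\beta(T))1_{\mathcal A^c}(O)\big]\ge c.\tag{10}$$

**Step 2: turning the sensor's own motion into independent noise.** Put $\bar\kappa=T^{1-2^k}$ and $q=\lceil\bar\kappa\sqrt T\rceil$. Enlarging the span of $\psi$ only adds information. So assume that $\psi$ is orthonormal, that its first $q$ components are normalized indicators of $q$ equal cells of $[0,T]$, and that at most $\bar\kappa$ others follow. Set
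$$\zeta=\nu\int\psi\,dB,\qquad\beta'(u)=\beta(u)-\sum_{i>q}\zeta_i\int_0^u\psi_i .$$
The Gaussian vector $(\zeta_i)_{i>q}$ is independent of $(\beta',(\zeta_i)_{i\le q})$. Each $\psi_i$ with $i>q$ integrates to zero over every cell. Bessel's inequality therefore gives $E|\beta(u)-\beta'(u)|^2\le\nu^2T/q$.

Write $y=y^{\beta'}$. By Lemma B.4 with $\epsilon=1/\bar\kappa$, we may replace $(y^\beta,O)$ in (10) by $(y,O')$, where $O'=\zeta+\int\psi\,dy_0+\epsilon N$. The error is at most
$$C\big(\sqrt{T/q}+1/\bar\kappa\big)\sqrt{\bar\kappa\log(2\bar\kappa)}\le CT^{1/4}\sqrt{\log(1/T)},$$
which tends to zero with $T$.

The components $\zeta_i$, $i>q$, no longer affect $y$, so they act as observation noise. Thus
$$O'=\zeta'+\int\psi\,dy_0+DN',$$
where $\zeta'=(\zeta_1,\dots,\zeta_q,0,\dots,0)$ and $N'$ is standard normal and independent of $(\beta',\zeta',W)$. The diagonal matrix $D$ has $q$ entries equal to $\epsilon$, and its other entries are at least $\nu$. Hence
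$$\log\det(I+D^{-2})\le q\log(1+\bar\kappa^2)+\bar\kappa\log(1+\nu^{-2})\le C\bar\kappa.\tag{11}$$
From here on, only $(\beta',\zeta')$ is treated as known at time zero.

**Step 3: moving the hidden state.** By symmetry, assume $P(O'\in\mathcal A)\ge1/2$. Define $y'$, from the same starting point, by
$$dy'=\big(b(y+\beta'e)+v\big)du+\sigma(y'+\beta'e)\,dW,\qquad\delta=y'-y .$$
With $\omega_j=T^{-2^{k-j}}$, the blocks of $v$ are as follows.

- $v_0$ is the feedback of Lemma B.5 for $\delta_0$, with integrand $D^{-1}\psi$.
- $v_j=-\omega_j\delta_j$ for $1\le j<k$.
- $v_k$ is the constant $\Lambda/\sqrt T$ in the direction of $y_*$.

By Chebyshev's inequality, we can fix $\Lambda$, independently of $T$, so that $y'_*(T)\ge\sqrt T$ with probability at least $3/4$.

Let $s_j=\sup_uE|\delta_j(u)|^2$. Inequality (9), Lemma B.5 and Itô's isometry give
$$s_0\le CT(s_0+s_1),\qquad s_j\le\frac C{\omega_j}\sum_{i\le j+1}s_i\quad(1\le j<k),\qquad s_k\le CT\Big(1+\sum_{i\le k}s_i\Big).$$
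For small $T$, absorb terms successively, starting from $j=0$. This gives $s_0\le s_1$, then $s_j\le Cs_{j+1}/\omega_j\le s_{j+1}$, and finally $s_k\le CT$. Since $\omega_k=1/T$ and $\omega_j=\omega_{j+1}^2$, downward induction yields
$$s_j\le\frac C{T\omega_j^2}\quad(1\le j\le k),\qquad\text{and in particular}\qquad s_1\le\frac C{\bar\kappa}.$$

Therefore $E\int|v_j|^2\le C$ for every $j\ge1$. By Lemma B.5 and (11),
$$E\int v_0^2+E\Big|D^{-1}\int\psi\,d\delta_0\Big|^2\le C(s_0+s_1)\bar\kappa\le C .$$
The remaining extra drift, $b(y+\beta'e)-b(y'+\beta'e)$, is bounded. So (5) gives $\operatorname{KL}(\mathbb Q\mid\mathbb P)\le C$, where $\mathbb Q$ is the law of $(y',O')$ and $\mathbb P$ is the law of $(y,O')$.

The event $\Omega=\{y_*(T)\ge\sqrt T,\ O'\in\mathcal A\}$ has $\mathbb Q(\Omega)\ge1/4$. The data processing inequality gives
$$\mathbb Q(\Omega)\log\frac1{\mathbb P(\Omega)}\le\operatorname{KL}(\mathbb Q\mid\mathbb P)+\log2 .$$
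So $\mathbb P(\Omega)\ge c$, with $c$ independent of $T$, $\psi$ and $\mathcal A$. On $\Omega$ we have $\varphi_+=1$. This proves (10) for small $T$, and hence the lemma. ∎
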